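# The Tightest Weiss-Weinstein Bound for a Change-Point in Poisson Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the Weiss-Weinstein bound (WWB) on a change location can be improved by using arbitrarily many test points and exponents. We first consider one change between two known distributions with finite likelihood-ratio moments, under a uniform prior whose length $\tau$ tends to infinity. The supremum of all WWBs is obtained exactly, as a series of decoupled terms, and is always at least $1/16$ of the minimum mean square error (MMSE). For weak changes, where the normalized MMSE tends to $16\zeta(3)$, it tends to a constant between $16$ and $14\zeta(3)$. It is then more than three times the bound with one test point, but at most $7/8$ of the MMSE. For Poisson rates that grow proportionally, it is asymptotic to the MMSE, and the number of exponents necessary and sufficient for this is linear in the rates. Finally, for one change and unknown rates with fixed gamma priors, the best mixed Cramér-Rao/Weiss-Weinstein bound with $n$ location test points has order $\tau\min(n,\sqrt\tau)$.

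## I. Introduction

Locating abrupt changes in a sequence of counts is a basic step in the segmentation of Poisson time series. The Cramér-Rao (CR) bound does not apply to the discrete change locations, so other benchmarks have been developed. Barankin-type bounds were obtained in [2], [3], and the WWB [7] was computed for one change in [4] and for several changes in [5]. Bacharach, El Korso, Renaux and Tourneret [1] then handled unknown Poisson rates with a mixed CR/WW bound; see also [6]. Their bound uses one test point per change and the exponent $1/2$.

In the simulations of [1], a gap remains between the bound and the error of the estimator. A WWB may use any finite number of test points, each with its own exponent, and it can only increase when more are added. This raises the question of how much of such a gap is due to the choice of test points, and how much is due to the method.

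Earlier work has enlarged the family of bounds, through integral transforms over the test points [8], weighting functions [9], or conditioning on the data [10]. The MMSE for a weak change is also known: it is governed by a Brownian limit [11], [13], whose risk $16\zeta(3)$ was computed by Rubin and Song [12]. To our knowledge, the supremum of the WWBs themselves has not been determined for a change-point.

In this paper, we compute this supremum for known distributions and a long uniform prior. The key observation is that the likelihood ratios on the two sides of the change evolve under the same conditional expectation operator. One martingale decomposition therefore separates all the test points. We use the resulting formula to compare the supremum with the MMSE for weak and strong changes. We then treat several changes with known rates, and one change with the unknown gamma-distributed rates of [1].

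## II. Change-Points in Poisson Time-Series: problem formulation

Let $t$ be uniform on $\{1,\dots,\tau\}$ and let $T\ge\tau+1$. Given $t$, the observations $x_1,\dots,x_T$ are independent, with density $f_1$ up to time $t$ and $f_2$ afterwards. Until Section IV-D these densities are known. We assume throughout that they define distinct, mutually absolutely continuous laws, and that

$$c(s)=\int f_1^sf_2^{1-s}<\infty\qquad\text{for }-1<s<2 .$$

For Poisson rates $\lambda_1,\lambda_2$, one has $c(s)=\exp\{\lambda_1^s\lambda_2^{1-s}-s\lambda_1-(1-s)\lambda_2\}$. We write

$$\rho=c(1/2),\qquad I=-8\ln\rho,\qquad \ell=\ln(f_1/f_2).$$

In the Poisson case, $I=4(\sqrt{\lambda_2}-\sqrt{\lambda_1})^2$.

Let $f(\boldsymbol x,t)$ be the joint density and let $Z(h)=f(\boldsymbol x,t+h)/f(\boldsymbol x,t)$. The function of [7] with test point $h$ and exponent $s\in(0,1)$ is

$$\psi_{h,s}=Z(h)^s-Z(-h)^{1-s}. \tag{1}$$

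It satisfies $\sum_t\psi_{h,s}f(\boldsymbol x,t)=0$. By the Cauchy-Schwarz inequality, every finite linear combination $\psi$ of such functions gives

$$\mathrm{MMSE}_\tau:=\inf_{\hat t}\mathbb E(\hat t-t)^2\ \ge\ \frac{(\mathbb E\,t\psi)^2}{\mathbb E\psi^2}. \tag{2}$$

Optimizing the coefficients of $\psi$ yields the usual expression $\boldsymbol{VP}^{-1}\boldsymbol V^T$, where $\boldsymbol V$ collects the numbers $\mathbb E\,t\psi_{h,s}$ and $\boldsymbol P$ is the Gram matrix of the $\psi_{h,s}$. This is what we call a WWB. Its coefficients are constants, unlike those in [9], [10].

Since $\psi_{-h,s}=-\psi_{h,1-s}$, positive test points suffice. For a nonempty set $\mathcal E\subset(0,1)$, let $W_\tau(\mathcal E)$ be the supremum of the right-hand side of (2) over all combinations with $h\ge1$ and $s\in\mathcal E$. Equivalently, it is the supremum of $-2\mathbb E\,t\psi-\mathbb E\psi^2$. Our aim is to compute this quantity. We omit $\mathcal E$ from the notation when $\mathcal E=(0,1)$.

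## III. The tightest Weiss-Weinstein bound

Let $S_h=\ell_1+\dots+\ell_h$ be the log-likelihood ratio of $h$ independent samples, with $S_0=0$. The symbol $\mathbb E_i$ means that these samples are drawn from $f_i$. For a function $w$ on $\mathbb R$, set $w^\pm(y)=e^{\pm y/2}w(y)$ and

$$V_h(w)=\mathbb E_2\,w^+(S_h)=\mathbb E_1\,w^-(S_h),$$

$$D_h(w)=\mathbb E_2\operatorname{Var}\big(w^+(S_h)\mid S_{h-1}\big)+\mathbb E_1\operatorname{Var}\big(w^-(S_h)\mid S_{h-1}\big). \tag{3}$$

With $e_s(y)=e^{(s-1/2)y}$, define

$$m_h(\mathcal E)=\sup\big\{2V_h(w)-D_h(w):\ w\in\operatorname{span}(e_s,\ s\in\mathcal E)\big\}. \tag{4}$$

This is also the supremum of $V_h(w)^2/D_h(w)$. Finally, let $\mu_h$ be the sum of the laws of $S_h$ under $f_1$ and $f_2$.

**Theorem 1.** *For every $\mathcal E$ and every $\tau$,*

$$W_\tau(\mathcal E)\le\sum_{h=1}^{\tau-1}\Big(1-\frac h\tau\Big)m_h(\mathcal E),\qquad\text{and}\qquad W(\mathcal E):=\lim_{\tau\to\infty}W_\tau(\mathcal E)=\sum_{h=1}^\infty m_h(\mathcal E). \tag{5}$$

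*If $\mathcal E=(0,1)$, the supremum in (4) may be taken over all of $L^2(\mu_h)$. If $\mathcal E$ is finite, then $m_h(\mathcal E)=\boldsymbol v_h^T\boldsymbol D_h^\dagger\boldsymbol v_h$, where $\dagger$ denotes the pseudo-inverse, $[\boldsymbol v_h]_s=c(s)^h$, and*

$$[\boldsymbol D_h]_{s,s'}=\sum_{r\in\{s+s',\,s+s'-1\}}c(r)^{h-1}\big[c(r)-c(s)c(s')\big]. \tag{6}$$

Thus no search over test points is needed. For the exponent used in [1], all test points together give

$$W(\{1/2\})=\frac{\rho^2}{2(1-\rho^2)^2}. \tag{7}$$

To compare $W$ with the MMSE, let $H_h=\mathbb E_2\{e^{S_h}/(1+e^{S_h})\}$, so that $H_0=1/2$. For Poisson data, $H_h=\sum_x P_1(x)P_2(x)/(P_1(x)+P_2(x))$, where $P_i$ is the Poisson law with mean $h\lambda_i$.

**Theorem 2.** *The limit $\mathrm{MMSE}=\lim_{\tau\to\infty}\mathrm{MMSE}_\tau$ exists. For $h\ge1$,*

$$\Big(\frac1{H_h}-\frac1{H_{h-1}}\Big)^{-1}\le m_h\le\frac{hH_h}{1-2H_h}\le\frac{h\rho^h}{2(1-\rho^h)}. \tag{8}$$

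*Moreover, $\underline W=\sum_{h\ge1}(1/H_h-1/H_{h-1})^{-1}$ satisfies*

$$\underline W\le W\le\mathrm{MMSE}\le16\,\underline W . \tag{9}$$

The factor $16$ has not been optimized. Theorem 4 below shows that no constant factor is possible with a bounded number of exponents.

## IV. Application to change-points in Poisson Time-Series

We now state the consequences of Theorem 1. All proofs are in the Appendix.

### A. Weak changes

We call a sequence of pairs $(f_1,f_2)$ *weak* if $I\to0$ and, for $i=1,2$,

$$\mathbb E_1\ell\sim I/2,\qquad \mathbb E_2\ell\sim-I/2,\qquad \mathbb E_i\ell^2\sim I,\qquad \mathbb E_i\ell^6=o(I). \tag{10}$$

For Poisson data, (10) holds whenever $I\to0$ and $\delta=\ln(\lambda_1/\lambda_2)\to0$. Indeed, $\ell=\delta x-\lambda_1+\lambda_2$, $I\sim\lambda_i\delta^2$, and the sixth central moment of $x$ is $\lambda_i+25\lambda_i^2+15\lambda_i^3$. Condition (10) also holds for a vanishing Gaussian mean shift.

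For $u>0$, let $p_1$ and $p_2$ be the densities of $\mathcal N(u/2,u)$ and $\mathcal N(-u/2,u)$, and let

$$q_u(y)=\sqrt{p_1(y)p_2(y)}=\frac{e^{-u/8-y^2/(2u)}}{\sqrt{2\pi u}} .$$

Define

$$Q_u(w)=\int\Big[p_1\big(w'+\tfrac w2\big)^2+p_2\big(w'-\tfrac w2\big)^2\Big]dy,\qquad m(u)=\sup_{w\ne0}\frac{\big(\int q_uw\,dy\big)^2}{Q_u(w)}. \tag{11}$$

The supremum is over the Sobolev space of functions with $w,w'\in L^2((p_1+p_2)\,dy)$.

**Theorem 3.** *Along every weak sequence,*

$$I^2W\to\omega:=\int_0^\infty m(u)\,du,\qquad\text{where}\qquad 16\le\omega\le14\,\zeta(3).$$

*Since $I^2\,\mathrm{MMSE}\to16\zeta(3)$, the ratio $W/\mathrm{MMSE}$ converges to a universal constant in the interval $[1/\zeta(3),\,7/8]$.*

By (5), the ceiling $(14\zeta(3)+o(1))/I^2$ holds for every prior length, and for all test points and exponents, however they depend on $f_1$ and $f_2$.

### B. Strong changes

Let $\lambda_i=a\bar\lambda_i$, where $\bar\lambda_1\ne\bar\lambda_2$ are fixed and positive, and let $a\to\infty$. Denote the Bhattacharyya and Chernoff exponents by

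$$B=\tfrac12\Big(\sqrt{\bar\lambda_2}-\sqrt{\bar\lambda_1}\Big)^2,\qquad C=\max_{0\le s\le1}\big\{s\bar\lambda_1+(1-s)\bar\lambda_2-\bar\lambda_1^s\bar\lambda_2^{1-s}\big\}.$$

The maximized function is strictly concave, vanishes at $0$ and $1$, and equals $B$ at $1/2$. Hence $C<2B$. Let $W^{[M]}=\sup_{|\mathcal E|\le M}W(\mathcal E)$ be the best bound with $M$ exponents and any number of test points.

**Theorem 4.** *In this regime, $\mathrm{MMSE}\sim H_1=e^{-Ca+o(a)}$, and the following statements hold.*

*(i) If $M\ge25\max(\lambda_1,\lambda_2)$, then $W^{[M]}/\mathrm{MMSE}\to1$.*

*(ii) As soon as $\rho\le1/2$, for every $M\ge1$,*

$$W^{[M]}\le6M^2\rho^2\exp\Big\{4|\lambda_2-\lambda_1|\sqrt{M/\min(\lambda_1,\lambda_2)}\Big\}. \tag{12}$$

*In particular, $W^{[M]}=e^{-2Ba+o(a)}$ if $M=o(a)$. There is also an $\varepsilon>0$, depending only on $\bar\lambda_1,\bar\lambda_2$, such that $W^{[M]}/\mathrm{MMSE}\to0$ exponentially fast if $M\le\varepsilon a$.*

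The decay rate $2B$ is already attained with one test point and $s=1/2$. Improving it requires a number of exponents proportional to the rates.

### C. Multiple changes

Consider the location prior of [1]: there are $K$ changes, $t_0=0$, the gaps $t_k-t_{k-1}$ are independent and uniform on $\{1,\dots,\tau\}$, and $T\ge K\tau+1$. Assume that the Poisson rates are known, with $\lambda_k\ne\lambda_{k+1}$. Formula (1) now makes sense for every vector $\boldsymbol h\in\mathbb Z^K\setminus\{\boldsymbol 0\}$, including vectors that move several changes at once.

Let $\mathcal F$ be a finite set of pairs $(\boldsymbol h,s)$ that never contains both $(\boldsymbol h,s)$ and the redundant pair $(-\boldsymbol h,1-s)$. Let $\boldsymbol R_\tau(\mathcal F)=\boldsymbol{VP}^{-1}\boldsymbol V^T$ be the corresponding $K\times K$ bound. Write $W_k$ for the value of $W$ associated with $(\lambda_k,\lambda_{k+1})$.

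**Proposition 5.** *For fixed $K$, rates and $\mathcal F$, the limit $\boldsymbol R(\mathcal F)=\lim_{\tau\to\infty}\boldsymbol R_\tau(\mathcal F)$ exists and satisfies $\boldsymbol R(\mathcal F)\preceq\operatorname{diag}(W_1,\dots,W_K)$. This diagonal matrix is a limit of matrices $\boldsymbol R(\mathcal F)$.*

These limiting bounds therefore have a true supremum in the Loewner order, and the covering ellipsoid used in [1], [5] is not needed for them.

### D. Unknown rates

We finally take the model of [1] with $K=1$. The rates $\lambda_1,\lambda_2$ and the location $t$ are independent, and $\lambda_k$ has a gamma law with shape $\alpha_k>2$ and rate $\beta$. In (1), we now use $Z(h)=f(\boldsymbol x,\boldsymbol\lambda,t+h)/f(\boldsymbol x,\boldsymbol\lambda,t)$. As in [1], test points move only the location, and the rates are handled by the two CR functions $\sigma_k=\partial\ln f/\partial\lambda_k$.

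Let $R_\tau(n)$ be the largest location entry of a mixed bound built from $\sigma_1,\sigma_2$ and at most $n$ square-integrable functions $\psi_{h,s}$. The matrices derived in [1] correspond to $n=1$.

**Theorem 6.** *For $1\le h<\tau$, the function $\psi_{h,s}$ is square integrable if and only if $s=1/2$. Moreover, there are positive constants $c_1,c_2,\tau_0$, depending only on $\alpha_1,\alpha_2,\beta$, such that for all $n\ge1$ and $\tau\ge\tau_0$,*

$$c_1\,\tau\min(n,\sqrt\tau)\le R_\tau(n)\le c_2\,\tau\min(n,\sqrt\tau).$$

Additional test points thus improve the bound with one test point by a factor of order $\sqrt\tau$, and by no more. This gain requires of the order of $\sqrt\tau$ test points.

## V. Numerical values

Table I compares the bounds for a weak change between known distributions, with $\tau\to\infty$ and then $I\to0$. Every entry comes from a formula; no simulation is involved.

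The first line is the limit of $I^2\max_h h^2\rho^{2h}/(2(1-\rho^{2h}))$, which is the location bound of [1] specialized to known rates. The second follows from (7). The third is the classical Ziv-Zakai bound [17] evaluated in the Brownian limit model, and is shown for comparison.

**Table I.** Normalized bounds for a weak change.

| Bound | Limit of $I^2\times$ bound | Fraction of the MMSE |
|---|---|---|
| One test point, $s=1/2$ | $\max_u u^2/(2(e^{u/4}-1))\approx5.18$ | $0.269$ |
| All test points, $s=1/2$ | $8$ | $0.416$ |
| Ziv-Zakai | $\int_0^\infty u\Pr(\mathcal N(0,1)>\sqrt u/2)\,du=12$ | $0.624$ |
| All test points and exponents | $16\le\omega\le14\zeta(3)\approx16.83$ | between $0.831$ and $0.875$ |
| MMSE | $16\zeta(3)\approx19.23$ | $1$ |

In this regime, more than three quarters of the gap left by one test point can be closed within the Weiss-Weinstein family. At least one eighth of the MMSE cannot be reached. We do not have a closed form for $\omega$ beyond (11).

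## Appendix: Details of the derivations

### A. Derivation of the series (Theorem 1)

*1) A common operator.* Define

$$(\mathsf Gw)(y)=\int w(y+\ell)\sqrt{f_1f_2}.$$

Since $e^{\ell/2}f_2=e^{-\ell/2}f_1=\sqrt{f_1f_2}$, we have

$$\mathbb E_2\{w^+(S_h)\mid S_{h-1}\}=(\mathsf Gw)^+(S_{h-1}),\qquad \mathbb E_1\{w^-(S_h)\mid S_{h-1}\}=(\mathsf Gw)^-(S_{h-1}). \tag{13}$$

In particular, $V_h(w)=V_{h-1}(\mathsf Gw)$. Also $\mathsf Ge_s=c(s)e_s$, so $\mathsf G$ preserves $\operatorname{span}(e_s,\ s\in\mathcal E)$.

*2) Decoupling.* Let $(S_h^+)$ and $(S_h^-)$ be independent versions of $(S_h)$ under $f_2$ and $f_1$ respectively, independent of $t$. They represent the sums of $\ell$ over the $h$ samples just after the change and just before it. For $g_1,g_2,\dots$ in the span, set

$$A_r^\pm=\sum_{h=1}^rg_h^\pm(S_h^\pm).$$

The combinations allowed in $W_\tau(\mathcal E)$ are exactly the variables $\psi=A^+_{\tau-t}-A^-_{t-1}$.

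Fix $r$, and put $w_h=\sum_{j=h}^r\mathsf G^{j-h}g_j$ and $w_{r+1}=0$. This change of variables is a bijection, with inverse $g_h=w_h-\mathsf Gw_{h+1}$. It gives

$$A_r^\pm=(\mathsf Gw_1)(0)+\sum_{h=1}^r\big[w_h^\pm(S_h^\pm)-(\mathsf Gw_h)^\pm(S_{h-1}^\pm)\big].$$

By (13), the brackets are martingale differences for both signs. Hence $A_r^+$ and $A_r^-$ have the same mean, and

$$\operatorname{Var}A_r^++\operatorname{Var}A_r^-=\sum_{h=1}^rD_h(w_h). \tag{14}$$

Since $V_h(w_h)=\sum_{j=h}^rV_j(g_j)$, we obtain

$$2\sum_{h=1}^rhV_h(g_h)-\operatorname{Var}A_r^+-\operatorname{Var}A_r^-=\sum_{h=1}^r\big[2V_h(w_h)-D_h(w_h)\big]. \tag{15}$$

The $w_h$ can be chosen separately, so the supremum of (15) is $\sum_{h\le r}m_h(\mathcal E)$.

*3) The finite prior.* Both $\tau-t$ and $t-1$ are uniform on $\{0,\dots,\tau-1\}$. Therefore

$$\mathbb E\psi^2\ge\mathbb E\operatorname{Var}(\psi\mid t)=\frac1\tau\sum_{r=0}^{\tau-1}\big(\operatorname{Var}A_r^++\operatorname{Var}A_r^-\big). \tag{16}$$

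Using $\sum_{t=h+1}^\tau t-\sum_{t=1}^{\tau-h}t=h(\tau-h)$, we also have

$$-\mathbb E\,t\psi=\sum_{h<\tau}h\Big(1-\frac h\tau\Big)V_h(g_h)=\frac1\tau\sum_{r=0}^{\tau-1}\sum_{h\le r}hV_h(g_h). \tag{17}$$

Averaging (15) over $r$ proves the inequality in (5).

Conversely, fix $g_1,\dots,g_r$ and take $g_h=0$ for $h>r$. As $\tau\to\infty$,

$$\mathbb E\psi^2\to\mathbb E(A_r^+-A_r^-)^2=\operatorname{Var}A_r^++\operatorname{Var}A_r^- .$$

So $-2\mathbb E\,t\psi-\mathbb E\psi^2$ converges to (15). Thus $\liminf W_\tau(\mathcal E)\ge\sum_{h\le r}m_h(\mathcal E)$ for every $r$, which completes the proof of (5).

*4) The terms of the series.* Let $\langle\cdot,\cdot\rangle_h$ and $\|\cdot\|_h$ refer to $L^2(\mu_h)$, and let $b(y)=1/(2\cosh(y/2))$. A change of measure and (13) give

$$V_h(w)=\langle w,b\rangle_h,\qquad \|b\|_h^2=H_h,\qquad D_h(w)=\|w\|_h^2-\|\mathsf Gw\|_{h-1}^2. \tag{18}$$

Since $\langle1,b\rangle_h=\rho^h$, $\|1\|_h^2=2$ and $b\le1/2$,

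$$\rho^{2h}/2\le H_h\le\rho^h/2. \tag{19}$$

The Efron-Stein inequality [14] bounds the variance of a function of independent variables by the sum of its expected conditional variances given all variables but one. For a function of $S_h$, these $h$ terms are equal. Applying it to $w^+$ and $w^-$ yields

$$hD_h(w)\ge\|w\|_h^2-2V_h(w)^2\ge(1-2H_h)\|w\|_h^2. \tag{20}$$

For finite $\mathcal E$, (6) is the matrix of the quadratic form $D_h$ on the functions $e_s$, because $\mathbb E_2e^{r\ell}=c(r)$ and $\mathbb E_1e^{r\ell}=c(r+1)$. By (20), $V_h$ vanishes on the kernel of this form. The pseudo-inverse formula follows.

Finally, suppose that $w\in L^2(\mu_h)$ is orthogonal to every $e_s$, $0<s<1$. The Laplace transform of $w\,d\mu_h$ then vanishes near the origin, so $w=0$. The span is therefore dense. Since $V_h$ and $D_h$ are continuous on $L^2(\mu_h)$, the proof is complete. ∎

### B. Comparison with the MMSE (Theorem 2)

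*1) Proof of (8).* The upper bounds follow from $V_h(w)^2\le H_h\|w\|_h^2$, (19) and (20). For the lower bound, take $w=b$. We have $\langle\mathsf Gb,b\rangle_{h-1}=V_h(b)=H_h$, so $\|\mathsf Gb\|_{h-1}^2\ge H_h^2/H_{h-1}$. Hence

$$0<D_h(b)\le H_h-H_h^2/H_{h-1}.$$

This proves the lower bound in (8), and shows that $d_h:=H_{h-1}-H_h>0$.

*2) Existence of the limit.* Set $Z_0=1$, $Z_h=e^{S_h^+}$ and $Z_{-h}=e^{-S_h^-}$. On each side of the origin, both $Z_j$ and $\sqrt{Z_j}/\rho^{|j|}$ are nonnegative martingales of mean one. The maximal inequality gives, for $L>0$,

$$\Pr\big(Z_j\le L^2e^{-I|j|/4}\text{ for all }j\big)\ge1-2/L. \tag{21}$$

Let $\hat t$ be a maximum likelihood estimator. The maximal inequality, applied conditionally on $Z_h$, gives

$$\Pr(\hat t-t\ge h)\le\Pr\Big(\sup_{j\ge h}Z_j\ge1\Big)\le\mathbb E\min(1,Z_h)\le2H_h .$$

The other side is identical, so

$$\Pr(|\hat t-t|\ge h)\le4H_h\le2\rho^h. \tag{22}$$

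By Jensen's inequality, the $L^4$ norm of $\mathbb E(t\mid\boldsymbol x)-t$ is at most twice that of $\hat t-t$. It is therefore $O((1-\rho)^{-1})$, uniformly in $\tau$.

The error $\mathbb E(t\mid\boldsymbol x)-t$ equals $\sum jZ_j/\sum Z_j$, with sums over $1-t\le j\le\tau-t$. By (21), it converges in law to

$$\xi=\frac{\sum_{j\in\mathbb Z}jZ_j}{\sum_{j\in\mathbb Z}Z_j}.$$

The fourth-moment bound then gives

$$\mathrm{MMSE}_\tau\to\mathbb E\xi^2,\qquad \mathbb E\xi^4=O\big((1-\rho)^{-4}\big), \tag{23}$$

with an absolute implied constant.

*3) Proof of (9).* Only the last inequality remains. Summation by parts gives

$$\Sigma:=\sum_{h\ge1}(2h-1)H_h=\sum_{h\ge1}(h-1)^2d_h<\infty,$$

and (22) gives $\mathrm{MMSE}\le4\Sigma$. Summing the inequalities $2(h-1)H_h\le\frac12(h-1)^2d_h+2H_h^2/d_h$ yields

$$\Sigma\le\sum_hH_h+\frac\Sigma2+2\sum_h\frac{H_h^2}{d_h}.$$

Since $\underline W=\sum_h(H_h+H_h^2/d_h)$, we conclude that $\Sigma\le4\underline W$. ∎

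### C. Derivation of the weak-change limit (Theorem 3)

Fix $u>0$ and let $hI\to u$. By (10) and Lyapunov's theorem, the law of $S_h$ under $f_i$ converges to $p_i\,dy$. Thus $\mu_h$ converges weakly to $\mu=(p_1+p_2)\,dy$. Note that

$$Q_u(w)=\int p_2\big((w^+)'\big)^2dy+\int p_1\big((w^-)'\big)^2dy .$$

We first prove that $Im_h\to m(u)$.

*1) Lower limit.* Let $w\in C_c^\infty(\mathbb R)$. By (10) and Hölder's inequality, $\mathbb E_i|\ell|^r=o(I)$ for $2<r\le6$. Taylor's formula then gives

$$\operatorname{Var}w^\pm(y+\ell)=I\big((w^\pm)'(y)\big)^2+o(I),$$

uniformly in $y$. Hence $D_h(w)/I\to Q_u(w)$ and $V_h(w)\to\int q_uw$. By truncation and mollification, $C_c^\infty$ is dense in the Sobolev space of (11). Therefore $\liminf Im_h\ge m(u)>0$.

*2) Upper limit.* By (8), $m^*=\limsup Im_h$ is finite. Pass to a subsequence attaining it. Along this subsequence, choose functions $w$ with

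$$V_h(w)=1,\qquad D_h(w)/I\to1/m^* .$$

We may assume that the two terms of (3), divided by $I$, converge to $D^+$ and $D^-$.

By (20), $\|w\|_h$ is bounded. Along a further subsequence, the signed measures $w\,d\mu_h$ converge against all continuous functions $\varphi$ vanishing at infinity. The limiting functional is bounded by a constant times $\|\varphi\|_{L^2(\mu)}$, so it has the form $\int w_\infty\varphi\,d\mu$ with $w_\infty\in L^2(\mu)$. Taking $\varphi=b$ gives $\int q_uw_\infty=1$.

Now let $\varphi\in C_c^\infty$, put $\bar\ell_j=\ell_j-\mathbb E_2\ell$, and consider

$$X=I^{-1}\,\mathbb E_2\big\{w^+(S_h)\,\varphi(S_{h-1})\,\bar\ell_h\big\}.$$

Centering $w^+(S_h)$ given $S_{h-1}$ does not change $X$. The Cauchy-Schwarz inequality thus gives

$$\limsup X^2\le D^+\int\varphi^2p_2\,dy. \tag{24}$$

By exchangeability of the samples,

$$X=\mathbb E_2\{w^+(S_h)\,\Xi\},\qquad \Xi=\frac1{hI}\sum_{j=1}^h\varphi(S_h-\ell_j)\,\bar\ell_j .$$

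Taylor's formula gives

$$\Xi=\varphi(S_h)\frac{S_h-\mathbb E_2S_h}{hI}-\varphi'(S_h)\frac{\sum_j\ell_j\bar\ell_j}{hI}+O\Big(\sum_j\ell_j^2|\bar\ell_j|\Big).$$

Computing means and variances with (10) shows that the second fraction tends to $1$, and the remainder to $0$, in $L^2$. Therefore $\Xi-\varphi^*(S_h)\to0$ in $L^2$, where

$$\varphi^*(y)=\varphi(y)\frac{y+u/2}u-\varphi'(y)=-\frac{(\varphi p_2)'(y)}{p_2(y)} .$$

Since $\mathbb E_2\,w^+(S_h)^2\le\|w\|_h^2$ is bounded,

$$X=\int w\,b\,\varphi^*\,d\mu_h+o(1)\ \longrightarrow\ -\int w_\infty^+\,(\varphi p_2)'\,dy .$$

Together with (24) and the Riesz representation theorem, this shows that $w_\infty^+$ has a weak derivative satisfying $\int p_2((w_\infty^+)')^2\le D^+$. The same argument under $f_1$ gives $\int p_1((w_\infty^-)')^2\le D^-$.

These two bounds and $w_\infty\in L^2(\mu)$ imply $w_\infty'\in L^2(\mu)$. So $w_\infty$ is admissible in (11), and $Q_u(w_\infty)\le1/m^*$. Hence $m^*\le m(u)$.

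*3) Summation.* We have $I^2W=\int_0^\infty Im_{\lceil u/I\rceil}\,du$. By (8), the integrand is at most $u/(2(e^{u/8}-1))$, because this function is decreasing. Dominated convergence gives $I^2W\to\omega$.

*4) Proof that $\omega\le14\zeta(3)$.* We use the standard integrals

$$\int_0^\infty q_u(y)\,du=2e^{-|y|/2},\qquad \int_0^\infty\frac{|y|}u\,q_u(y)\,du=e^{-|y|/2}\quad(y\ne0). \tag{25}$$

They are the Laplace transforms, at $1/8$, of the Brownian transition density and first-passage density.

Let $w\in C_c^\infty$. Expand the squares in (11) and integrate the cross term $(p_1-p_2)ww'$ by parts. Since

$$(p_1-p_2)'=\tfrac12(p_1+p_2)-\tfrac yu(p_1-p_2),$$

the result is

$$Q_u(w)=\int q_u\Big[2\cosh(y/2)\,w'^2+\frac yu\sinh(y/2)\,w^2\Big]dy .$$

Both terms in the bracket are nonnegative. A second integration by parts gives

$$\int q_uw\,dy=-\int y\,(q_uw)'\,dy=\int q_u\Big(-yw'+\frac{y^2}uw\Big)dy .$$

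The Cauchy-Schwarz inequality now yields

$$m(u)\le\int q_u(y)\Big[\frac{y^2}{2\cosh(y/2)}+\frac{y^3}{u\sinh(y/2)}\Big]dy .$$

Integrating over $u$ with (25), we obtain

$$\omega\le4\int_0^\infty\Big(\frac{y^2}{e^y+1}+\frac{y^2}{e^y-1}\Big)dy=4\Big(\frac32\zeta(3)+2\zeta(3)\Big)=14\zeta(3).$$

*5) Proof that $\omega\ge16$.* Use the same even function $w(y)=(1+|y|/2)e^{-|y|/2}$ for every $u$. For $y>0$,

$$w'+\tfrac w2=\tfrac12e^{-y/2},\qquad w'-\tfrac w2=-\tfrac12(1+y)e^{-y/2}.$$

Since $p_1=e^{y/2}q_u$ and $p_2=e^{-y/2}q_u$, (25) gives

$$\int_0^\infty\!\!\int q_uw\,dy\,du=4\int_0^\infty\Big(1+\frac y2\Big)e^{-y}dy=6,$$

$$\int_0^\infty Q_u(w)\,du=\int_0^\infty\big[e^{-y}+(1+y)^2e^{-2y}\big]dy=\frac94 .$$

By the Cauchy-Schwarz inequality in $u$, we get $\omega\ge6^2/(9/4)=16$.

*6) The MMSE.* This step is classical [11], [13], and we include it for completeness. By (10) and Donsker's theorem for triangular arrays, $Z_{\lfloor v/I\rfloor}$ converges in law on compact sets to $Z^*(v)=e^{\mathsf B(v)-|v|/2}$, where $\mathsf B$ is a two-sided standard Brownian motion. The tails are controlled by (21). Hence $I\xi$ converges in law to

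$$\xi^*=\frac{\int vZ^*(v)\,dv}{\int Z^*(v)\,dv},$$

and its second moment converges by (23). The theorem of Rubin and Song [12] states that $\mathbb E(\xi^*)^2=16\zeta(3)$. ∎

### D. Derivation of the strong-change results (Theorem 4)

*1) The MMSE.* Let $t'$ be drawn from the posterior, independently of $t$ given $\boldsymbol x$. Then $\mathrm{MMSE}_\tau=\frac12\mathbb E(t'-t)^2$. For either sign,

$$\Pr(t'-t=\pm h)\le\mathbb E\frac{Z_{\pm h}}{1+Z_{\pm h}}=H_h .$$

With (8) and (19), this gives

$$H_1\le W\le\mathrm{MMSE}\le\sum_{h\ge1}h^2H_h=H_1+O(\rho^2).$$

Chernoff's theorem [15] gives $\int\min(f_1,f_2)=e^{-Ca+o(a)}$ for integer $a$. This extends to real $a$, since the integral is nonincreasing in $a$ by Poisson thinning. The number $H_1$ lies between this integral and half of it. As $\rho^2=e^{-2Ba}$ and $C<2B$, we obtain $\mathrm{MMSE}\sim H_1$.

From now on, we regard a function of $S_1$ as a function of the count $x$. Each $e_s$ is then a multiple of $z^x$, with $z=(\lambda_1/\lambda_2)^{s-1/2}$. Write $\lambda_-=\min(\lambda_1,\lambda_2)$ and $\lambda_+=\max(\lambda_1,\lambda_2)$.

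*2) Proof of (i).* Let $w$ be the polynomial of degree less than $M$ that agrees with $b$ at $x=0,\dots,M-1$. The $j$-th forward difference of $b$ is at most $2^{j-1}$ in absolute value. Newton's formula therefore gives, for $x\in\mathbb N$,

$$|w(x)|\le\frac12\sum_j\binom xj2^j=\frac{3^x}2 .$$

Using $H_1\ge\rho^2/2\ge e^{-\lambda_+}/2$, we deduce

$$\|w-b\|_1^2\le\sum_{i=1}^2\mathbb E_i\{9^x\,\mathbb I_{x\ge M}\}\le2e^{-M+(9e-1)\lambda_+}\le4e^{9e\lambda_+-M}H_1 .$$

This is $o(H_1)$, because $9e<25$. By (18),

$$2V_1(w)-D_1(w)\ge H_1-\|w-b\|_1^2 .$$

As $\eta\to0$, $((e^{\eta x}-1)/\eta)^j\to x^j$ in $L^2(\mu_1)$. So $w$ is a limit of combinations of the $M$ functions $e^{j\eta x}$, $0\le j<M$. These correspond to $M$ exponents close to $1/2$. Hence $W^{[M]}\ge(1-o(1))H_1$.

*3) A lemma on exponential sums.* The next estimate is in the spirit of Turán's lemma; see [16].

**Lemma.** *Let $F(y)=\sum_{j=1}^Mk_je^{\theta_jy}$ with real $k_j,\theta_j$, and let $\gamma>0$. Suppose that $|F^{(n)}|\le\gamma^n$ at both endpoints of $[y_0,y_1]$, for $0\le n<M$. Then $|F|\le Me^{2\gamma(y_1-y_0)}$ on $[y_0,y_1]$.*

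*Proof.* Order the exponents so that $\theta_j\le0$ for $j\le r$ and $\theta_j>0$ for $j>r$. Set

$$F_0=F,\qquad F_j=\frac{F_{j-1}'-\theta_jF_{j-1}}{\gamma+|\theta_j|}.$$

Then $F_M=0$. By induction, $|F_j^{(n)}|\le\gamma^n$ at both endpoints for $n<M-j$.

For $j>r$, we integrate from the right endpoint:

$$F_{j-1}(y)=e^{\theta_j(y-y_1)}F_{j-1}(y_1)-(\gamma+\theta_j)\int_y^{y_1}e^{\theta_j(y-v)}F_j(v)\,dv .$$

If $|F_j(y)|\le Ne^{\gamma(y_1-y)}$ on the interval, this gives $|F_{j-1}(y)|\le(N+1)e^{\gamma(y_1-y)}$. Therefore $|F_r|\le(M-r)e^{\gamma(y_1-y_0)}$.

For $j\le r$, we integrate from the left endpoint. In the same way, $|F_j(y)|\le Ne^{\gamma(y-y_0)}$ implies $|F_{j-1}(y)|\le(N+1)e^{\gamma(y-y_0)}$. Starting from $N=(M-r)e^{\gamma(y_1-y_0)}$ proves the lemma. ∎

*4) Proof of (ii).* Let $|\mathcal E|\le M$, and let $w(x)=\sum_jk_jz_j^x$ belong to the corresponding span. Its mean under the Poisson law with parameter $\lambda$ is the exponential sum

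$$F(\lambda)=\sum_jk_je^{\lambda(z_j-1)} .$$

Its second moment under that law is $\sum_{n\ge0}\lambda^nF^{(n)}(\lambda)^2/n!$. To see this, expand the last factor of

$$e^{\lambda(zz'-1)}=e^{\lambda(z-1)}\,e^{\lambda(z'-1)}\,e^{\lambda(z-1)(z'-1)} .$$

It follows that $|F^{(n)}(\lambda_\pm)|\le\gamma^n\|w\|_1$ for $n<M$, with $\gamma=\sqrt{M/\lambda_-}$.

The function $\sqrt{f_1f_2}$ is $\rho$ times the Poisson law with mean $\sqrt{\lambda_1\lambda_2}\in[\lambda_-,\lambda_+]$. The lemma thus gives

$$|V_1(w)|=\rho\,\big|F(\sqrt{\lambda_1\lambda_2})\big|\le\rho Me^{2\gamma(\lambda_+-\lambda_-)}\|w\|_1 .$$

For $\rho\le1/2$, (19) and (20) give $D_1(w)\ge\|w\|_1^2/2$. Hence

$$m_1(\mathcal E)\le2\rho^2M^2e^{4\gamma(\lambda_+-\lambda_-)} .$$

By (8), $\sum_{h\ge2}m_h\le4\rho^2$. Adding these bounds proves (12). The last two assertions follow from (12), (7) and $C<2B$. ∎

### E. Derivation for multiple changes (Proposition 5)

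Let $L$ be the largest absolute coordinate of a test point in $\mathcal F$. With probability tending to one, all segments are longer than $2L$. On this event,

$$Z(\boldsymbol h)=\prod_{k=1}^KZ^{(k)}_{h_k},$$

where the $Z^{(k)}$ are independent processes, defined as in Appendix B for the pairs $(\lambda_k,\lambda_{k+1})$. On the complementary event, a test point reassigns at most $KL$ samples, so the conditional second moments remain bounded.

Consequently, $\boldsymbol P$ converges to the Gram matrix of the functions

$$\psi^\infty_{\boldsymbol h,s}=\prod_k\big(Z^{(k)}_{h_k}\big)^s-\prod_k\big(Z^{(k)}_{-h_k}\big)^{1-s}.$$

The products appearing here are distinct exponential functions of the Poisson counts. They are linearly independent, so the limit of $\boldsymbol P$ is invertible. A shift of the summation variable $\boldsymbol t$ gives

$$\mathbb E\,t_k\psi_{\boldsymbol h,s}=-h_k\,\mathbb EZ(\boldsymbol h)^s\ \longrightarrow\ v_k(\psi^\infty_{\boldsymbol h,s}):=-h_k\prod_j\mathbb E\big(Z^{(j)}_{h_j}\big)^s .$$

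Hence $\boldsymbol R(\mathcal F)$ exists. We extend $v_k$ by linearity.

Since $\mathbb E(Z^{(j)}_h)^s=\mathbb E(Z^{(j)}_{-h})^{1-s}$,

$$\mathbb E\big(\psi^\infty_{\boldsymbol h,s}\mid Z^{(k)}\big)=\Big[\prod_{j\ne k}\mathbb E\big(Z^{(j)}_{h_j}\big)^s\Big]\Big[\big(Z^{(k)}_{h_k}\big)^s-\big(Z^{(k)}_{-h_k}\big)^{1-s}\Big].$$

Thus, for any combination $\psi$, the variable $\psi^{(k)}=\mathbb E(\psi\mid Z^{(k)})$ is a combination for the $k$-th change alone, with the same value of $v_k$. By (15), $v_k(\psi)^2\le W_k\,\mathbb E(\psi^{(k)})^2$.

The $\psi^{(k)}$ are projections of $\psi$ onto mutually orthogonal subspaces, so $\sum_k\mathbb E(\psi^{(k)})^2\le\mathbb E\psi^2$. For every $\boldsymbol y\in\mathbb R^K$, it follows that

$$\Big(\sum_ky_kv_k(\psi)\Big)^2\le\Big(\sum_ky_k^2W_k\Big)\mathbb E\psi^2 .$$

Maximizing over $\psi$ gives the matrix inequality.

For test points that move one change each, the limit of $\boldsymbol P$ is block diagonal. Then $\boldsymbol R(\mathcal F)$ is diagonal, and (15) shows that its entries can be made arbitrarily close to $W_1,\dots,W_K$. ∎

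### F. Derivation for unknown rates (Theorem 6)

In this section, implied constants depend only on $\alpha_1,\alpha_2,\beta$.

*1) Admissible exponents.* For $s>1/2$,

$$\mathbb EZ(h)^{2s}=\Big(1-\frac h\tau\Big)\mathbb E\exp\big\{h\big(\lambda_1^{2s}\lambda_2^{1-2s}-2s\lambda_1-(1-2s)\lambda_2\big)\big\}=\infty .$$

Indeed, as $\lambda_2\to0$, the exponential grows faster than any power of $1/\lambda_2$. The other term of (1) has second moment at most one, so $\psi_{h,s}\notin L^2$. The case $s<1/2$ is symmetric. For $s=1/2$, both terms have second moment at most one.

We may therefore write $\psi=\sum_{h\in\mathcal H}g_h\psi_{h,1/2}$, with real numbers $g_h$ and a set $\mathcal H\subset\{1,\dots,\tau-1\}$ of size at most $n$. Let $\Delta=\sqrt{\lambda_2}-\sqrt{\lambda_1}$, so that $\rho=e^{-\Delta^2/2}$. The density of $\Delta$ is bounded, continuous and positive at zero. Hence $\Phi(h)=\mathbb E\rho^h$ is of exact order $h^{-1/2}$ for $h\ge1$.

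*2) A lower bound on $\mathbb E\psi^2$.* Apply Appendix A conditionally on the rates. The $w_h$ are now constants, $g_h=w_h-\rho w_{h+1}$, and $D_h(w_h)=2(1-\rho^2)w_h^2$. In particular,

$$\sum_{h\le r}g_h^2\le(1+\rho)^2\sum_{h\le r}w_h^2 .$$

Using (14) and (16), we obtain

$$\mathbb E\psi^2\ge\kappa\sum_h\Big(1-\frac h\tau\Big)g_h^2,\qquad \kappa=2\,\mathbb E\frac{1-\rho}{1+\rho}>0. \tag{26}$$

*3) The CR functions.* Given $t$, the functions $\sigma_1$ and $\sigma_2$ are independent and centered. Both segments have expected length at least $(\tau+1)/2$, so

$$\mathbb E\sigma_k^2\ge\frac{\beta(\tau+1)}{2(\alpha_k-1)} .$$

Since $\mathbb E\,t\sigma_k=0$, adding these functions only replaces the denominator in (2) by $\mathbb E\psi^2-\sum_k(\mathbb E\psi\sigma_k)^2/\mathbb E\sigma_k^2$.

The block $\boldsymbol P_{12}$ computed in [1] reads

$$\mathbb E\,\psi_{h,1/2}\,\sigma_k=-\Big(1-\frac h\tau\Big)\epsilon_{k,h},\qquad \epsilon_{k,h}=h\,\mathbb E\big\{\lambda_k^{-1/2}\Delta\,e^{-h\Delta^2/2}\big\}.$$

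Let $\pi_k$ be the density of $\Delta$ under the prior weighted by $\lambda_k^{-1/2}$. It is the convolution of an integrable function with a bounded continuous one, so it is bounded and continuous. As $h\to\infty$,

$$\epsilon_{k,h}=\int ye^{-y^2/2}\,\pi_k(y/\sqrt h)\,dy\ \longrightarrow\ 0 .$$

By (26) and the Cauchy-Schwarz inequality,

$$(\mathbb E\psi\sigma_k)^2\le\kappa^{-1}\,\mathbb E\psi^2\sum_{h<\tau}\epsilon_{k,h}^2=o(\tau)\,\mathbb E\psi^2 .$$

The CR functions therefore change the location bound by a factor $1+o(1)$, uniformly in $\psi$. It remains to study the ratio in (2).

*4) Upper bound.* From (17) and (26),

$$(\mathbb E\,t\psi)^2\le\kappa^{-1}\,\mathbb E\psi^2\sum_{h\in\mathcal H}h^2\Phi(h)^2=O(n\tau)\,\mathbb E\psi^2 .$$

On the other hand, (7) equals $1/(8\sinh^2(\Delta^2/2))\le\Delta^{-4}$. Applying (5) conditionally on the rates, and also using $t\le\tau$, we get

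$$\big(\mathbb E(t\psi\mid\boldsymbol\lambda)\big)^2\le\min(\tau^2,\Delta^{-4})\,\mathbb E(\psi^2\mid\boldsymbol\lambda).$$

Since $\Delta$ has a bounded density, the Cauchy-Schwarz inequality gives

$$(\mathbb E\,t\psi)^2\le\mathbb E\min(\tau^2,\Delta^{-4})\,\mathbb E\psi^2=O(\tau^{3/2})\,\mathbb E\psi^2 .$$

*5) Lower bound.* As $R_\tau(n)$ is nondecreasing in $n$, it suffices to treat $n\le\sqrt\tau$. Give coefficient one to each of the test points

$$h_j=\lceil\tau/4\rceil+j\lfloor\tau/(4n)\rfloor,\qquad 0\le j<n .$$

For large $\tau$, these points are distinct and lie in $[\tau/4,\tau/2]$. By (17), $|\mathbb E\,t\psi|$ is at least a constant times $n\sqrt\tau$.

Dropping the negative terms in the product $\psi_{h,1/2}\psi_{h',1/2}$ gives $\mathbb E\,\psi_{h,1/2}\psi_{h',1/2}\le2\Phi(|h-h'|)$. Therefore

$$\mathbb E\psi^2\le2n+O\Big(n\sum_{j=1}^{n-1}(j\tau/n)^{-1/2}\Big)=O\big(n+n^2/\sqrt\tau\big)=O(n).$$

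The ratio in (2) is thus at least a constant times $n\tau$. ∎
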